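# The evidence needed to make the $M$th most probable configuration the most probable

Claude

*Autonomous unpublished manuscript*

Each of the three most probable configurations in a junction tree becomes most probable when the states of one suitable clique are entered as evidence. This can fail for the fourth. This paper asks how much evidence the $M$th needs, assuming that it has positive probability. We show that $\lfloor\log_2M\rfloor$ cliques suffice and can be necessary, and we determine the exact worst-case number of variables for every clique size. Two dichotomies follow. For a class of graphs with arbitrary potentials, $O(\log M)$ variables suffice if the treewidth is bounded, and otherwise $(M-1)/2$ can be needed. The same alternative holds, on arbitrary graphs, for a finite set of potentials that includes soft evidence for each state and whose non-zero values have rational logarithms. There the dividing line is the one between the polynomial and the NP-hard cases of finding the most probable configuration.

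*Keywords:* evidence, junction tree, max-marginal, most probable explanation, treewidth, valued constraint satisfaction

## 1. Introduction

A probabilistic expert system often reports the most probable configuration of its variables as an explanation. If the true configuration is only the $M$th most probable, the report is wrong, and it can be corrected by observing some variables and maximizing again. This is the basis of interactive decoding (Kristjansson *et al.*, 2004). We study how many observations are needed. One observation for each of the better configurations is always enough, so the number is at most $M-1$.

Dawid (1992) showed how max-flows compute, for every clique and every state of that clique, the highest probability consistent with that state. Nilsson (1994, 1998) proved that these tables contain the three highest probabilities, but not always the fourth. He reached the later configurations by partitioning the configuration space, as in Lawler (1972). The methods of Yanover and Weiss (2003) and Eppstein and Kurz (2017) also accumulate constraints as they proceed, and their number can grow linearly in $M$. We know of no earlier bound on the necessary evidence that is sublinear in $M$ and independent of the size of the model.

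Similar quantities occur elsewhere. Apart from ties, ours is the size of a preference-based teaching set (Gao *et al.*, 2017). Beideman *et al.* (2023) showed that a nearly minimum cut is a minimum cut between small sets of terminals, with a bound in terms of the approximation ratio. Nägele *et al.* (2019) minimize submodular functions under side constraints by fixing a few elements, and Mizutani (2026) finds the $k$th smallest value of a submodular function for constant $k$.

In this paper we show that Nilsson's threshold is the first of a sequence: $k$ cliques account for the $2^{k+1}-1$ most probable configurations. When single variables are counted, generalized Fibonacci numbers replace the powers of two. Both results are exact.

Small cliques are not the only source of a logarithmic bound. Our main result, Theorem 4, concerns arbitrary graphs whose potentials come from a fixed finite set, with rational logarithms and with soft evidence for each state. Maximization is known to be either polynomial or NP-hard for such a set (Kozik and Ochremiak, 2015; Kolmogorov *et al.*, 2017; Bulatov, 2017; Zhuk, 2020). We prove that the evidence needed is logarithmic in $M$ in the first case and linear in the second. Unless P = NP, tractability of these sets is therefore equivalent to a counting property that makes no reference to computation.

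Section 2 fixes the notation. Section 3 treats evidence on cliques, and Section 4 treats evidence on variables. Section 5 proves the main result, and Section 6 considers some related problems.

## 2. Basic notions

Let $X_u$, $u\in U$, be finitely many discrete variables, and let $f$ be a non-negative function of their configurations. It need not be normalized. For $A\subseteq U$, the *max-marginal* of $f$ is

$$\hat f_A(x_A)=\max\{f(z):z_A=x_A\}.$$

### 2.1. *Rank and evidence*

Throughout, $x$ is a configuration with $f(x)>0$. An *improvement* is a configuration $y$ with $f(y)>f(x)$. The *rank* $r(x)$ is one more than the number of improvements. Thus the $M$th most probable configuration has rank at most $M$, however ties are broken.

A set $A\subseteq U$ *promotes* $x$ if $f(x)=\hat f_A(x_A)$, that is, if $x$ is a most probable configuration given $X_A=x_A$. Let $e(x)$ be the least size of such a set. Put

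$$\Delta(y)=\{u:y_u\ne x_u\}.$$

Then $A$ promotes $x$ exactly when it meets $\Delta(y)$ for every improvement $y$. In particular $e(x)\le r(x)-1$.

### 2.2. *Unstable sets in a junction tree*

A junction tree $\mathscr T$ is a tree whose vertices, the *cliques*, are subsets of $U$, and in which the cliques containing any given variable form a non-empty subtree. We say that $f$ *factorizes* on $\mathscr T$ if $f=\prod_C\phi_C$, where $\phi_C\ge0$ depends only on the variables in $C$. Separator potentials can be absorbed into adjacent cliques.

Join two variables when they share a clique. If $D\subseteq U$ is connected in this graph, the cliques meeting $D$ form a subtree $\mathscr T_D$. Two sets *touch* if some clique meets both. A connected set $D$ is *unstable* if $D=\Delta(y)$ for some improvement $y$.

**Lemma 1.** Suppose that $f$ factorizes on $\mathscr T$.

(a) For every improvement $y$ there is a component $D$ of $\Delta(y)$ such that the configuration equal to $y$ on $D$, and to $x$ elsewhere, is an improvement. Hence a set promotes $x$ if and only if it meets every unstable set.

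(b) The rank $r(x)$ is at least the number of families of pairwise non-touching unstable sets, the empty family included.

*Proof.* Suppose that no two of $\Delta(y^1),\dots,\Delta(y^k)$ touch. Let $y$ agree with $y^i$ on $\Delta(y^i)$ for each $i$, and with $x$ elsewhere. Each clique meets at most one of these sets, so

$$\frac{f(y)}{f(x)}=\prod_{i=1}^k\frac{f(y^i)}{f(x)}.\tag{1}$$

Applied to the components of $\Delta(y)$, this gives (a). It also turns each non-empty family in (b) into an improvement $y$. The family can be recovered as the set of components of $\Delta(y)$, so these improvements are distinct. □

## 3. Evidence on cliques

### 3.1. *The algorithm*

Choose a root of $\mathscr T$. Let $S_C$ be the intersection of $C$ with its parent, taken to be empty at the root. The following routine visits the cliques from the leaves towards the root. Its cost is of the same order as one collection of max-flows.

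**Step 1.** Let $\psi_C$ be the product of $\phi_C$ and the flows from the children of $C$.

**Step 2.** If $\psi_C(z)>\psi_C(x_C)$ for some $z$ that agrees with $x$ on $S_C$, then *mark* $C$ and set every entry of $\psi_C$ other than $\psi_C(x_C)$ to zero.

**Step 3.** Pass the flow $\max_{C\setminus S_C}\psi_C$ to the parent of $C$.

### 3.2. *The number of cliques*

**Theorem 1.** Suppose that $f$ factorizes on $\mathscr T$ and that $f(x)>0$. The union of the marked cliques promotes $x$, and no union of fewer cliques does. The number of marked cliques is at most $\log_2r(x)$.

The proof adapts the greedy covering argument for chordal graphs (Gavril, 1972) to the unstable sets, which the routine never lists.

*Proof.* Let $U_C$ be the union of the cliques in the subtree rooted at $C$, and let $g_C$ be the product of their original potentials. Let $E_C$ be the union of the marked cliques strictly below $C$. By the junction tree property, the number $\psi_C(z)$ in Step 1 is the maximum of $g_C$ over configurations equal to $z$ on $C$ and to $x$ on $E_C$. It is zero if there are none.

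We claim that $x$ maximizes $g_C$ among the configurations that agree with it on $S_C$ and on all marked cliques in the subtree rooted at $C$. If this holds for the children of $C$, then

$$x\text{ maximizes }g_C\text{ among configurations agreeing with }x\text{ on }C\cup E_C.\tag{2}$$

If $C$ is marked, (2) is the claim. If it is not, (2) gives $\psi_C(x_C)=g_C(x)$, and the claim follows from the test in Step 2. At the root, the claim says that the marked cliques promote $x$.

Now let $C$ be marked. Some $y$ agreeing with $x$ on $S_C\cup E_C$ has $g_C(y)>g_C(x)$. Extend it by $x$ outside $U_C$. Cliques outside the subtree meet $U_C$ only within $S_C$, so $y$ is an improvement. Lemma 1(a) gives an unstable set

$$D(C)\subseteq U_C\setminus(S_C\cup E_C),$$

and this set meets $C$ by (2). Thus $\mathscr T_{D(C)}$ has $C$ as its highest clique and contains no other marked clique.

If two subtrees of a rooted tree intersect, one contains the highest vertex of the other. Hence no two of the sets $D(C)$ touch. If $k$ cliques are marked, then $k$ cliques are needed to meet these sets, and Lemma 1(b) gives $r(x)\ge2^k$. □

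**Corollary 1.** If $M<2^{k+1}$ and the $M$th highest value of $f$ is positive, then it is an entry of $\hat f_A$ for some union $A$ of at most $k$ cliques. This can fail for $M=2^{k+1}$.

*Proof.* The first statement follows from Theorem 1. For the second, take $k+1$ independent biased binary variables, each forming a clique. The least probable configuration is unique, and its probability is not an entry of $\hat f_A$ for any $A\ne U$. □

Nilsson's result is the case $k=1$.

**Example 1.** Take the ASIA model with the tables and findings of Nilsson (1998, Example 2). Let $x$ describe a patient with tuberculosis, lung cancer and dyspnoea, but no bronchitis. Removing tuberculosis multiplies the probability by 19, and adding bronchitis multiplies it by 2.1. No clique contains both of these variables, so no single clique promotes $x$. □

## 4. Evidence on variables

### 4.1. *Cliques of bounded size*

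For an integer $w\ge1$, put $F_w(k)=1$ for $k\le0$ and

$$F_w(k)=F_w(k-1)+F_w(k-w)\qquad(k\ge1).$$

Let $\lambda_w>1$ solve $\lambda^w=\lambda^{w-1}+1$. Induction gives $F_w(k)\ge\lambda_w^k$.

**Theorem 2.** Suppose that $f$ factorizes on a junction tree whose cliques have at most $w$ variables, and that $f(x)>0$. Then

$$r(x)\ge F_w(e(x)),\qquad\text{and hence}\qquad e(x)\le\frac{\log r(x)}{\log\lambda_w}.$$

For all $w,k\ge1$ there is such a model, with binary variables, in which $e(x)=k$ and $r(x)=F_w(k)$.

The recursion in the proof is familiar from counting independent sets in trees and $k$-trees (Prodinger and Tichy, 1982; Song *et al.*, 2010).

*Proof.* Let $\mathscr D$ be a family of non-empty connected sets. Write $\tau(\mathscr D)$ for the least number of variables meeting all its members, and $N(\mathscr D)$ for the number of its pairwise non-touching subfamilies. By Lemma 1 it suffices to prove that $N(\mathscr D)\ge F_w(\tau(\mathscr D))$. We use induction on $|\mathscr D|$, the empty family being trivial.

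Choose $D\in\mathscr D$ so that the highest clique $C$ of $\mathscr T_D$ is as far from the root as possible. If $D'\in\mathscr D$ touches $D$, then $\mathscr T_{D'}$ intersects $\mathscr T_D$ and reaches at least as high. So $D'$ meets $C$.

Let $\mathscr D_1=\mathscr D\setminus\{D\}$, and let $\mathscr D_2$ consist of the members that do not touch $D$. With $\tau=\tau(\mathscr D)$, we have $\tau(\mathscr D_1)\ge\tau-1$ and $\tau(\mathscr D_2)\ge\tau-|C|\ge\tau-w$. Since $F_w$ is non-decreasing,

$$N(\mathscr D)=N(\mathscr D_1)+N(\mathscr D_2)\ge F_w(\tau-1)+F_w(\tau-w)=F_w(\tau).$$

For equality, take binary variables $z_1,\dots,z_k$. Let $f(z)=2^{z_1+\dots+z_k}$ if any two ones in $z$ are at least $w$ positions apart, and let $f(z)=0$ otherwise. This factorizes on a chain of cliques of at most $w$ consecutive variables. For $x=0$ every singleton is unstable, so $e(x)=k$. There are $F_w(k)$ configurations with $f>0$, and all except $x$ are improvements. □

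**Example 2.** For the posterior distribution of a hidden Markov chain, $w=2$ and the $F_2(k)$ are Fibonacci numbers. Since $F_2(29)=1\,346\,269$, each of the million most probable paths, if it is possible at all, is a Viterbi path given at most 28 of its states. This holds for every length of chain and every number of states. □

### 4.2. *Graphs of large treewidth*

The *treewidth* of a graph is the least $t$ such that its edges can be covered by the cliques of a junction tree with at most $t+1$ variables per clique. A product of potentials on complete subsets of the graph factorizes on that tree.

**Theorem 3.** For every $M\ge3$ there is a number $t$ with the following property. On every graph of treewidth at least $t$ there is a product of strictly positive vertex and edge potentials, with binary variables, that has a configuration $x$ with $r(x)=M$ and $e(x)\ge(M-1)/2$.

*Proof.* Take $m=M-1$ lines in the plane, no two parallel and no three concurrent. The crossings cut the lines into pieces. Form a graph $H$ with one vertex for each crossing and one for each piece. If $s_1,s_2,s_3,s_4$ are the pieces around a crossing $v$, in cyclic order, join $v$ to all four and join $s_i$ to $s_{i+1}$ for $i=1,2,3$. The latter edges cut off corners of the convex regions of the arrangement, so $H$ is planar.

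Let $P_0(z)$ be the sum, over all crossings, of

$$\sum_{i=1}^3(z_{s_i}+z_{s_{i+1}}-z_v)^2.\tag{3}$$

Each monomial of $P_0$ belongs to a vertex or an edge of $H$. Expression (3) vanishes exactly when $z_{s_1}=z_{s_3}$, $z_{s_2}=z_{s_4}$ and $z_v=z_{s_1}+z_{s_2}$. The variables are binary and every two lines cross, so $P_0$ has exactly $m+1$ zeros. They are the zero configuration and, for each line, the indicator of its pieces and crossings.

Every graph of sufficiently large treewidth contains the planar graph $H$ as a minor (Robertson and Seymour, 1986). That is, it has disjoint connected sets $V_h$, one for each vertex $h$ of $H$, with an edge between $V_h$ and $V_{h'}$ whenever $hh'$ is an edge of $H$. Transfer each monomial of $P_0$ to a corresponding vertex or edge. Add $L(z_u-z_{u'})^2$ for each edge $uu'$ within a set $V_h$, and add $Lz_u$ for each vertex outside all these sets. For large $L$ the resulting function $P$ has $m+1$ zeros, corresponding to those of $P_0$, and is at least 1 elsewhere. Put

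$$f(z)=\exp\Big(-P(z)+\frac1{|U|+1}\sum_uz_u\Big).$$

The improvements of $x=0$ are precisely the other $m$ zeros of $P$. Each variable equals 1 in at most two of them, so $e(x)\ge m/2$. □

**Corollary 2.** Over all models on a given class of graphs, the largest value of $e(x)$ with $r(x)\le M$ is $O(\log M)$ if the class has bounded treewidth. Otherwise it lies between $(M-1)/2$ and $M-1$ for all $M\ge3$.

Chandrasekaran *et al.* (2008) used planar minors in a similar way to obtain conditional hardness results for inference. Corollary 2 needs no complexity assumption.

## 5. Restricted potentials

We now allow any graph and restrict the potentials. All variables have the same state space $Q$, of size $q\ge2$. Let $\Gamma$ be a finite set of non-negative potentials, each defined on some power of $Q$. A *$\Gamma$-model* is a product of members of $\Gamma$ applied to tuples of variables. Factors may be repeated, and so may variables within a tuple. We make two assumptions.

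- The non-zero values of the potentials have rational logarithms to base 2.
- $\Gamma$ includes *soft evidence*: for each $a\in Q$ it contains a strictly positive potential $l_a$ of one variable whose only maximum is at $a$.

**Theorem 4.** Under these assumptions exactly one of the following holds.

(i) In every $\Gamma$-model, and for every $x$ with $f(x)>0$, each inclusion-minimal promoting set has at most

$$4q^2\max\{q,\log_2r(x)\}$$

variables. A most probable configuration of a $\Gamma$-model can be found in polynomial time.

(ii) For every $M\ge3$, some $\Gamma$-model has a configuration $x$ with $f(x)>0$, $r(x)=M$ and $e(x)\ge(M-1)/2$. Finding a most probable configuration of a $\Gamma$-model is NP-hard.

The complexity classification on its own is the known one cited in Section 1. The new statements are the bounds on evidence and their agreement with that classification.

The logarithm in (i) cannot be removed. For $k$ independent variables with potential $l_a$, a configuration that avoids $a$ has $e(x)=k$ and $r(x)\le q^k$. Nor can soft evidence simply be omitted. If all potentials take only the values 0 and 1, then $e(x)=0$ always, although maximization may be NP-hard.

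### 5.1. *Costs and operations*

A *cost function* is a sum of terms $-\log_2\gamma$, with $\gamma\in\Gamma$ applied to tuples of variables and with positive rational coefficients, that is finite somewhere. We ignore additive constants. Clearing denominators turns a cost function into $-\log_2f$ for a $\Gamma$-model $f$, without changing the order of the configurations.

Put $d_a=-\log_2l_a$, shifted so that $d_a(a)=0$. Then $0<d_a(b)<\infty$ for $b\ne a$. Let $\operatorname{Opt}(c)$ be the set of minimizers of $c$. If $c'$ is finite everywhere and $L$ is large, then $\operatorname{Opt}(Lc+c')$ consists of the minimizers of $c'$ within $\operatorname{Opt}(c)$.

An operation $g:Q^k\to Q$ acts on $k$ configurations coordinate by coordinate. It is *idempotent* if $g(a,\dots,a)=a$ for all $a$, and *cyclic* if it is unchanged by rotating its arguments. We can also regard $g$ as a configuration of variables indexed by $Q^k$. For fixed configurations $y^1,\dots,y^k$ of finite cost, the map

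$$g\mapsto c\big(g(y^1,\dots,y^k)\big)\tag{4}$$

is then a cost function. It is obtained from $c$ by replacing each variable $u$ with the variable $(y^1_u,\dots,y^k_u)$.

Let $\mathscr P$ be the set of operations that preserve $\operatorname{Opt}(c)$ for every cost function $c$. It contains the coordinate projections and is closed under composition. Its members are idempotent, because $\operatorname{Opt}(d_a)=\{a\}$. Any set of operations with these three properties satisfies one of the following conditions.

**(A)** For every prime $p>q$, it contains a cyclic operation of $p$ arguments.

**(B)** There are a set $B\subseteq Q$, closed under all the operations, and a map $\pi$ of $B$ onto $\{0,1\}$, such that each operation $g$ has an index $i$ with $\pi(g(t_1,\dots,t_k))=\pi(t_i)$ for all $t_1,\dots,t_k\in B$.

This alternative combines results of Taylor (1977), Bulatov and Jeavons (2001) and Barto and Kozik (2012, Theorem 4.1); see Barto *et al.* (2017). We show that (A) implies (i) and that (B) implies (ii). The two bounds on evidence are incompatible for large $M$, so this proves Theorem 4.

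### 5.2. *The logarithmic case*

The first lemma is a form of the existence of cyclic fractional polymorphisms (Kozik and Ochremiak, 2015). We include a short proof.

**Lemma 2.** Assume (A), and let $p>q$ be prime. For any cost function $c$ and configurations $y^1,\dots,y^p$ of finite cost, there is an idempotent cyclic operation $g$ with

$$c\big(g(y^1,\dots,y^p)\big)\le\frac1p\sum_{i=1}^pc(y^i).$$

*Proof.* With superscripts taken modulo $p$, define a cost function on the variables $Q^p$ by

$$c^*(g)=\sum_{j=0}^{p-1}c\big(g(y^{1+j},\dots,y^{p+j})\big)+L\sum_{a\in Q}d_a\big(g(a,\dots,a)\big).$$

Its value at a projection is $\sum_ic(y^i)$. For large $L$, all its minimizers are therefore idempotent.

Rotating the arguments of $g$ leaves $c^*(g)$ unchanged. So the successive rotations $g_0,\dots,g_{p-1}$ of a minimizer $g_0$ are all minimizers. Take a cyclic $\sigma\in\mathscr P$ of $p$ arguments. Then $g=\sigma(g_0,\dots,g_{p-1})$ is a minimizer. It is cyclic, since rotating its arguments rotates the arguments of $\sigma$. Hence

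$$p\,c\big(g(y^1,\dots,y^p)\big)=c^*(g)\le\sum_ic(y^i).\qquad\square$$

*Proof that (A) implies (i).* Let $A$ be a minimal set promoting $x$. For each $u\in A$ there is an improvement $y^u$ that agrees with $x$ on $A\setminus\{u\}$. It must differ from $x$ at $u$. Classify the variables $u\in A$ by the pair of states $(x_u,y^u_u)$. Let $A'$ be a largest class, with pair $(a,b)$ and size $m$. Then $|A|\le q^2m$, and we may suppose that $m\ge4q$.

By Bertrand's postulate there is a prime $p$ with $m/4<p\le m/2$. In particular $p>q$. Let $J\subseteq A'$ have $p$ elements. Apply Lemma 2, with $c=-\log_2f$, to the configurations $y^u$, $u\in J$. Each has lower cost than $x$, so the resulting configuration $y^J$ is an improvement.

At a variable of $A\setminus J$, all $p$ configurations agree with $x$. By idempotence, so does $y^J$. At a variable of $J$, their states form a rotation of $(b,a,\dots,a)$. As the operation is cyclic, $y^J$ has one common state throughout $J$. This state is not $a$, for otherwise the improvement $y^J$ would agree with $x$ on all of $A$. Consequently

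$$\Delta(y^J)\cap A=J.$$

Different sets $J$ thus give different improvements, and

$$r(x)>\binom mp\ge(m/p)^p\ge2^p>2^{m/4}.$$

This proves the bound on $|A|$.

It remains to place $\Gamma$ on the polynomial side of the known classification. Fix a prime $p>q$. Let $j$ run over the finitely many choices of a term $c_j=-\log_2\gamma$, $\gamma\in\Gamma$, together with $p$ tuples $t^1,\dots,t^p$ at which it is finite. Put

$$\delta_j(g)=c_j\big(g(t^1,\dots,t^p)\big)-\frac1p\sum_ic_j(t^i).$$

Let $\mathscr G$ be the finite set of idempotent cyclic operations of $p$ arguments for which all $\delta_j$ are finite. For positive rational $\mu_j$, apply Lemma 2 to $\sum_j\mu_jc_j$, with the terms placed on disjoint sets of variables. This gives

$$\min_{g\in\mathscr G}\sum_j\mu_j\delta_j(g)\le0.$$

By continuity the same holds for all non-negative $\mu_j$. The minimax theorem now gives a distribution on $\mathscr G$ under which every $\delta_j$ has non-positive mean. This is a cyclic fractional polymorphism.

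Kolmogorov *et al.* (2017) prove that, for a rigid core, a cyclic fractional polymorphism of at least two arguments and a polynomial feasibility problem together make minimization polynomial. A rigid core is a language whose unary fractional polymorphisms use only the identity, and the $d_a$ ensure this here. The supports of the potentials are preserved by the idempotent cyclic operations in $\mathscr G$, so feasibility is polynomial by Bulatov (2017) and Zhuk (2020). □

### 5.3. *The linear case*

An ordinary hardness reduction is not enough here. Its auxiliary variables may have many optimal completions, which would make the rank exponentially large. We need a construction in which every completion is unique.

**Lemma 3.** Assume (B). There are distinct states $a,b$ such that every member of $\mathscr P$ acts on $\{a,b\}$ as a coordinate projection.

*Proof.* For $\mu\in[0,\infty)^Q$ consider the function $d_\mu=\sum_t\mu_td_t$ on $B$. We have $d_\mu(b)=\mu\cdot v_b$, where $v_b=(d_t(b))_{t\in Q}$. Each $b\in B$ is the only minimizer when $\mu$ is near the $b$th unit vector. Hence the points $v_b$ are distinct and no three are collinear. The vectors $\mu$ for which three given states tie therefore lie in a subspace of codimension two.

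Choose positive vectors $\mu^0$ and $\mu^1$ whose unique minimizers lie in $\pi^{-1}(0)$ and $\pi^{-1}(1)$ respectively. After a small perturbation, the segment between them avoids those finitely many subspaces. The points of the segment having a minimizer in $\pi^{-1}(0)$, and those having one in $\pi^{-1}(1)$, form two non-empty closed sets that cover it. At a common point there are exactly two minimizers $a,b$, with $\pi(a)\ne\pi(b)$. This property of $\mu$ is described by rational linear equations and inequalities, so we can take $\mu$ rational.

Next, for each $k$ there is a cost function $c_k$ on the variables $Q^k$ whose minimizers are exactly the members of $\mathscr P$ with $k$ arguments. This is the construction of Geiger (1968). For each operation $g\notin\mathscr P$ of $k$ arguments, choose $c$ and $y^1,\dots,y^k\in\operatorname{Opt}(c)$ with $g(y^1,\dots,y^k)\notin\operatorname{Opt}(c)$. Let $c_k$ be the sum of the corresponding functions (4). Members of $\mathscr P$ minimize every summand, and any other operation fails to minimize its own.

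Write $B=\{b_1,\dots,b_k\}$ and let $v$ be the variable $(b_1,\dots,b_k)$. Over $\operatorname{Opt}(c_k)$ the state $z_v$ ranges over exactly $B$. Over $\operatorname{Opt}(Lc_k+d_\mu(z_v))$, for large $L$, it ranges over exactly $\{a,b\}$. So $\{a,b\}$ is closed under $\mathscr P$. Since $\pi$ is one-to-one on this pair, (B) gives the result. □

**Lemma 4.** Assume (B). There is a cost function $h$ with exactly three minimizers, and with two variables $s,s'$ at which these take the values $(a,a)$, $(b,a)$ and $(a,b)$.

*Proof.* In the cost function $c_3$ just constructed, take the variables $s=(a,b,a)$ and $s'=(a,a,b)$. By Lemma 3, the members of $\operatorname{Opt}(c_3)$ show exactly the three stated patterns at $(s,s')$. Let

$$\eta(z)=\sum_{v\in Q^3}\sum_{t\in Q}\mu_{v,t}\,d_t(z_v).$$

For $z\ne z'$, the difference $\eta(z)-\eta(z')$ is a non-zero linear form in the coefficients. We can thus choose positive rational coefficients for which $\eta$ is one-to-one. Let $g_0,g_1,g_2$ be the unique minimizers of $\eta$ among the members of $\operatorname{Opt}(c_3)$ with the three respective patterns.

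Adding a positive multiple of $d_a(z_s)$ to $\eta$ increases $\eta(g_1)-\eta(g_0)$, and adding a positive multiple of $d_b(z_s)$ decreases it. Neither changes $\eta(g_2)-\eta(g_0)$, nor any comparison within one pattern. We can therefore arrange that $\eta(g_1)=\eta(g_0)$ and, using $s'$ in the same way, that $\eta(g_2)=\eta(g_0)$. Now take $h=Lc_3+\eta$ with $L$ large. □

*Proof that (B) implies (ii).* Let $m=M-1$ and take main variables $z_1,\dots,z_m$. For each $i<j$, let $h_{ij}$ be a copy of $h$ in which $s,s'$ are the $i$th and $j$th main variables and all other variables are new.

The sum $\sum_{i<j}h_{ij}$ has exactly $m+1$ minimizers. In one of them, $x$, all main variables equal $a$. In the others, $y^1,\dots,y^m$, exactly one main variable equals $b$. Put

$$c=L\sum_{i<j}h_{ij}+\sum_id_b(z_i).\tag{5}$$

Each $y^i$ costs less than $x$, and for large $L$ every remaining configuration costs more. So $r(x)=M$.

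The $i$th main variable differs from its state in $x$ only in $y^i$. A new variable of $h_{ij}$ can differ only in $y^i$ and $y^j$, because the pattern $(a,a)$ has a unique completion. Every variable thus lies in at most two of the sets $\Delta(y^i)$, and $e(x)\ge m/2$.

Finally, given a graph on $m$ vertices, keep in (5) only the copies $h_{ij}$ belonging to its edges. Let $L$ be a sufficiently large constant multiple of $m$. The main variables equal to $b$ in a minimizer then form a maximum independent set. The corresponding $\Gamma$-model has polynomial size, so maximization is NP-hard. □

## 6. Related problems

### 6.1. *Attractive binary models*

The best-known tractable models of large treewidth have binary variables and satisfy

$$f(y\vee z)f(y\wedge z)\ge f(y)f(z).\tag{6}$$

Ferromagnetic Ising models with arbitrary fields are examples. For these models we can give the exact bound, with no restriction to a finite set of potentials.

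**Theorem 5.** Suppose that (6) holds and $f(x)>0$. If a minimal promoting set has $k$ variables, then

$$r(x)\ge2^{\lfloor k/2\rfloor}+2^{\lceil k/2\rceil}-1.$$

For every $k$ there is a model with equality and $e(x)=k$.

*Proof.* Let $A$ be the set, and put $A_i=\{u\in A:x_u=i\}$. Applying (6) to maximizing extensions shows that $\hat f_A$ also satisfies (6). For $J\subseteq A$, let $R(J)$ be the factor by which $\hat f_A$ changes when the states of $x_A$ in $J$ are reversed. Minimality gives $R(\{u\})>1$ for each $u\in A$.

If $J$ is a non-empty subset of $A_0$ or of $A_1$, repeated use of (6) gives $R(J)\ge\prod_{u\in J}R(\{u\})>1$. Hence $r(x)\ge2^{|A_0|}+2^{|A_1|}-1$, which is least for a balanced split.

For equality, let $U=A_0\cup A_1$ be a balanced split, with $x=i$ on $A_i$. Put $f(z)=2^{|\Delta(z)|}$ if $z_u\le z_v$ for all $u\in A_0$ and $v\in A_1$, and $f(z)=0$ otherwise. This satisfies (6). Its improvements are exactly the reversals of non-empty subsets of $A_0$ or of $A_1$. □

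### 6.2. *Evidence in random order*

Theorems 4(i) and 5 bound every minimal promoting set. They therefore say something about evidence that has not been chosen with care.

Suppose that no two configurations $y$ with $f(y)\ge f(x)$ are tied, and that all their minimal promoting sets have at most $K$ variables. Reveal the $n$ states of $x$ in uniformly random order. Then the expected number of changes in the most probable configuration is at most $K(1+\ln n)$.

This follows by backwards analysis (Seidel, 1993). Condition on the set of the first $i$ variables. It promotes the current maximizer, and so contains a minimal promoting set for it. The maximizer can have changed at step $i$ only if the last variable revealed lies in that subset, which has probability at most $K/i$. In the models of Theorems 4(i) and 5, without such ties, a configuration of rank $M\ge2$ is thus reached after $O(\log M\log n)$ corrections on average.

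### 6.3. *Unobservable variables*

The bounds for junction trees require that any variable can be observed. Let $Y_0=0$ and $Y_i=Y_{i-1}+X_i$ for $1\le i\le n$, with all variables binary, and give each consistent configuration weight $2^{Y_n}$. The cliques have three variables, and $Y_n$ alone promotes the zero configuration. In the marginal distribution of $X_1,\dots,X_n$, however, zero has rank $n+1$ and all $n$ variables are needed to promote it.
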